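\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{From Two States to Many:\\ The Limits of the Concave Closure in Private Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babichenko and Barman showed that approximately optimal private persuasion with two states of nature amounts to approximating the concave closure of the sender's utility. We determine how far this reduction extends to $m$ states. Consider $n$ agents, a monotone nonnegative utility given by value queries, and a black-box $(1-\eps)$-approximation of its concave closure, where $\eps\le 1/2$. We show that the best worst-case ratio attainable for $m$ states in randomized polynomial time is of order
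\[
\max\Big\{\frac1m,\ \frac1{1+\Gamma}\Big\},\qquad\text{where}\quad
\Gamma=\eps\cdot\min\Big\{\sqrt{\frac{nm}{\ln n}},\ \frac{n}{\ln n}\Big\}.
\]
The hidden constant depends on the degree of the polynomial. For fixed $m\ge3$ there is a threshold. If $\eps=O(\sqrt{\log n/n})$, the $m$-state problem has an approximation scheme. If $\eps=\omega(\sqrt{\log n/n})$, polynomially many queries cannot guarantee more than $1/(m-1)+o(1)$. The hard utilities are within a factor $1+\eps$ of supermodular, so with two states they admit a $(1-\eps)$-optimal policy that needs no queries. We also show that $1/(m-1)$ is exactly the best ratio of a utility-oblivious policy for monotone anonymous submodular utilities.
\end{abstract}

\section{Introduction}
A marketer who knows the quality of a product can influence consumers by choosing what each of them learns about it. Private Bayesian persuasion~\cite{AB} models this situation. A sender commits to a policy that maps the state of nature to one private signal per agent. Each agent then decides whether to adopt the product, and the sender's utility $V$ is a monotone function of the set of adopters.

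Babichenko and Barman~\cite{BB} studied the computation of good policies when there are two states. They gave an exact algorithm for anonymous utilities and a tight $(1-1/e)$-approximation for submodular ones. Both results rest on one lemma, which says that approximating the sender's revenue is equivalent to approximating the \emph{concave closure} $V^+$. They left open the extension to more states.

Later work suggests that the number of states does not matter. Dughmi and Xu~\cite{DX} extended both algorithms to many states, the second with a small additive loss. They also proved that exact persuasion with many states is polynomially equivalent to maximizing $V$ plus an additive function, and they reduce that problem to computing $V^+$ exactly. So an \emph{exact} algorithm for two states gives an exact algorithm for any number of states. The lemma of~\cite{BB}, however, is about approximation. What does an \emph{approximation} algorithm for two states give for three states, or for $m$?

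\medskip\noindent
{\bf Our Results and Techniques:} Suppose that $V^+$ can be approximated within a factor $1-\eps$, where $0<\eps\le1/2$. Treating the states separately gives the ratio $(1-\eps)/(m-1)$ (Lemma~\ref{lem:split}). Whether one can do better is governed by the parameter
\begin{equation}\label{eq:Gamma}
\Gamma:=\eps\cdot\min\Big\{\sqrt{\frac{nm}{\ln n}},\ \frac{n}{\ln n}\Big\}.
\end{equation}
On the negative side, for every constant $c\ge1$ and large $n$, an algorithm that makes $n^c$ value queries cannot guarantee more than
\[
\frac1{m-1}+O\Big(\frac c\Gamma\Big)
\]
of the optimal revenue (Theorem~\ref{thm:hard}). On the positive side, for every constant $\delta>0$ and large $n$, a randomized polynomial-time algorithm guarantees $(1-\delta)/(1+\delta\Gamma)$ (Theorem~\ref{thm:alg}). Together with Lemma~\ref{lem:split}, these bounds match up to constant factors for all $m$ and $\eps$. They have the following consequences.
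\begin{itemize}
\item For $m\ge3$, the two-state algorithm yields an $m$-state approximation scheme when $\Gamma=O(1)$. When $\Gamma\to\infty$, it does not in general yield even a ratio of $0.51$. The tolerable error is thus of order $\sqrt{\log n/n}$ for constant $m$, and it falls to order $\log n/n$ once $m\ge n/\log n$.
\item There is a class of utilities for which two states admit the ratio $1-n^{-0.49}$, while three states do not admit any constant ratio above $1/2$ with polynomially many queries.
\item For constant $\eps$ and $m\ge n/\log n$, the best ratio is only of order $\log n/n$.
\end{itemize}
The hard utilities do not depend on the state, and they are pointwise within a factor $1+\eps$ of a supermodular function. For three states and an inverse-polynomial $\eps$, the barrier of $1/2$ also holds for utilities given by circuits, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:np}). These are worst-case statements. They are consistent with the fact that some classes, such as submodular utilities, have the same ratio for every $m$.

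The factor $m-1$ also appears for the simplest utilities if the policy may not depend on $V$. For monotone anonymous submodular utilities, one such \emph{oblivious} policy is optimal with two states, and we show that the best oblivious ratio with $m$ states is exactly $1/(m-1)$ (Theorem~\ref{thm:anon}). The previous upper bound for submodular utilities was $1/\sqrt{m-1}$~\cite{DX}. Our example has a number of agents exponential in $m$.

Most of the work goes into showing that the lower bound is tight. We view persuasion as the allocation of $n$ divisible goods among $m$ states. A state values a bundle by a concave function that we can evaluate only approximately. We convolve the exponential of this inexact function with a kernel concentrated on a unit cube, and we move the kernel by local search. The search can stop at a local optimum. We show that every point where it stops is good, by testing it in the direction \emph{opposite} to the true optimum and applying Pr\'ekopa's theorem.

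\subsection{Additional Related Work}
The single-receiver model is due to Kamenica and Gentzkow~\cite{KG}. Arieli and Babichenko~\cite{AB} found the optimal two-state policies for supermodular utilities and for anonymous submodular utilities.

Our query lower bound hides a random partition, a standard method in welfare maximization~\cite{MSV}. Singer and Vondr\'ak~\cite{SV} used this kind of hiding to show that errors slightly above $n^{-1/2}$ can make convex optimization impossible. The closest construction is that of Roughgarden, Talgam-Cohen and Vondr\'ak~\cite[Proposition 3]{RTV}. For $k$ bidders with $t$ items each and valuations $\eps$-close to linear, they bound the welfare ratio by about $1/k+\eps$ when $\eps$ is somewhat above $t^{-1/4}$. Our variant bounds the ratio by $1/k+o(1/k)$ as soon as $\eps=\omega(\sqrt{\log n/t})$, and it uses a single utility for all states. The passage from queries to circuits follows Dobzinski and Vondr\'ak~\cite{DV}.

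Belloni, Liang, Narayanan and Rakhlin~\cite{BLNR} optimize a convex function in dimension $d$ under errors of order $1/d$. Our problem has dimension $nm$, so applying their result directly calls for errors of order $1/(nm)$. Risteski and Li~\cite{RL} give bounds that match up to logarithmic factors for functions that are Lipschitz in the Euclidean norm. Our functions have no dimension-free Euclidean Lipschitz bound on the relevant scale, and the optimal dependence on $m$ comes from the separate access to each state. We use the sampling of nearly log-concave densities, which goes back to Applegate and Kannan~\cite{AK}, an annealing estimate in the style of~\cite{KV}, and multiplicative weights~\cite{AHK}.

\section{Notations and Preliminaries}\label{sec:pre}
There are $n$ agents and a set $\Omega$ of $m\ge2$ states, with prior probabilities $\lambda_\omega>0$. Write $u_i(\omega)$ for the gain of agent $i$ from adopting, relative to not adopting, in state $\omega$. An agent adopts if her posterior expected gain is nonnegative. The sender's utility $V:2^{[n]}\to\R_+$ is monotone and is accessed by value queries. An algorithm makes its queries and then outputs a policy. Running times count arithmetic operations on reals and oracle calls.

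A policy induces, in each state $\omega$, a distribution $\mu_\omega$ of the set of adopters. Summing over the signals on which agent $i$ adopts gives
\begin{equation}\label{eq:obey}
\sum_{\omega}\lambda_\omega u_i(\omega)\Pr_{S\sim\mu_\omega}[i\in S]\ \ge\ 0\qquad\text{for all } i .
\end{equation}
Conversely, let $(\mu_\omega)$ satisfy \eqref{eq:obey}, draw $S\sim\mu_\omega$, and tell each agent only whether she is in $S$. Then all agents in $S$ adopt. By monotonicity, the optimal revenue $\OPT$ is therefore the maximum of $\sum_\omega\lambda_\omega\E_{\mu_\omega}V(S)$ subject to \eqref{eq:obey}; see also~\cite{DX}.

The concave closure at $a\in[0,1]^n$ is
\[
V^+(a):=\max\big\{\E_{S\sim\mu}V(S)\ :\ \Pr_\mu[i\in S]\le a_i\text{ for all }i\big\}.
\]
It is concave and nondecreasing. An \emph{$\alpha$-oracle} is a deterministic procedure that, given $a$, returns a feasible $\mu$ of polynomial support and of value at least $\alpha V^+(a)$. By~\cite[Lemma 2.1]{BB}, such an oracle is equivalent to an $\alpha$-approximation for two states, up to an arbitrarily small loss in $\alpha$.

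We now rewrite the $m$-state problem. Let $b_i:=\sum_{\omega:u_i(\omega)\ge0}\lambda_\omega u_i(\omega)$. This is the budget that the sender can spend on misleading agent $i$. For a vector $z\in\R^n_+$ of budget shares, define
\[
x^\omega_i(z):=\begin{cases}1&\text{if }u_i(\omega)\ge0,\\[2pt]
\min\big\{1,\ z_ib_i/(\lambda_\omega|u_i(\omega)|)\big\}&\text{otherwise,}\end{cases}
\qquad g_\omega(z):=\lambda_\omega V^+(x^\omega(z)).
\]
Each $g_\omega$ is nonnegative, nondecreasing and concave on $\R^n_+$. In particular, $g_\omega(\theta z)\ge\theta g_\omega(z)$ for $\theta\in[0,1]$. We write $\one$ for the all-ones vector.

\begin{lemma}\label{lem:split}
We have $\OPT=\max\{\sum_\omega g_\omega(z_\omega): z_\omega\ge0,\ \sum_\omega z_\omega\le\one\}$. An $\alpha$-oracle turns any feasible $(z_\omega)$ into a policy with revenue at least $\alpha\sum_\omega g_\omega(z_\omega)$. It also yields a policy with revenue at least $\alpha\,\OPT/(m-1)$.
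\end{lemma}
\begin{proof}
Let $(\mu_\omega)$ satisfy \eqref{eq:obey}. Set $z_{\omega,i}=\lambda_\omega|u_i(\omega)|\Pr_{\mu_\omega}[i\in S]/b_i$ if $u_i(\omega)<0<b_i$, and $z_{\omega,i}=0$ otherwise. Then $\sum_\omega z_\omega\le\one$, and the marginals of $\mu_\omega$ are at most $x^\omega(z_\omega)$.

Conversely, take any distributions with marginals at most $x^\omega(z_\omega)$. In state $\omega$, add to the drawn set all agents with $u_i(\omega)\ge0$. The value does not decrease. Condition \eqref{eq:obey} holds provided that, for each $i$ with $b_i>0$, the shares $z_{\omega,i}$ over the states with $u_i(\omega)<0$ sum to at most $1$. This proves the first two claims.

An agent with $b_i>0$ has at most $m-1$ such states. So we may also take $z_\omega=\one/(m-1)$ for all $\omega$, and then $\sum_\omega g_\omega(z_\omega)\ge\sum_\omega g_\omega(\one)/(m-1)\ge\OPT/(m-1)$.
\end{proof}

\section{Anonymous Utility}
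A monotone anonymous submodular utility has the form $V(S)=f(|S|)$, with $f\ge0$ nondecreasing and concave. A policy is \emph{oblivious} if it is chosen from the prior and the agents' gains alone.

\begin{theorem}\label{thm:anon}
With $m$ states, some oblivious policy obtains $\OPT/(m-1)$ for every monotone anonymous submodular utility. For every $m\ge2$ and $\delta>0$ there is an instance in which no oblivious policy obtains $(\frac1{m-1}+\delta)\OPT$ for all such utilities.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:anon}}
The first claim follows from the two-state solution of~\cite{AB}. Place consecutive half-open intervals of lengths $a_1,\dots,a_n$ on the line, and select those that meet a uniformly random translate of $\mathbb Z$. The selected set has marginals $a$, and its size is $\sum_ia_i$ rounded up or down. By Jensen's inequality this is a $1$-oracle for every $f$ at once. Now apply Lemma~\ref{lem:split}.

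For the second claim, let $k=m-1$, let $D\ge2$ be an integer, and take $n=D^{2k}$ identical agents. The states are $\omega_0,\dots,\omega_k$, and $\omega_j$ has prior weight $D^j$. We omit the normalization of the prior. The gain is $1$ in $\omega_0$ and $-D^j$ in $\omega_j$ for $j\ge1$. For $r\in[k]$ let $V_r(S)=\min\{|S|,nD^{-2r}\}$.

Recommending adoption to everybody in $\omega_0$, to a uniformly random set of size $nD^{-2r}$ in $\omega_r$, and to nobody otherwise satisfies \eqref{eq:obey}. So the optimum for $V_r$ is at least $nD^{-r}$.

Fix a policy, and write the expected number of adopters in $\omega_j$ as $z_jnD^{-2j}$. Averaging \eqref{eq:obey} over the agents gives $\sum_{j\ge1}z_j\le1$. Choose $r\in[k]$ with $z_r\le1/k$. Under $V_r$, state $\omega_r$ contributes at most $nD^{-r}/k$. A state $\omega_j$ with $j<r$ contributes at most $nD^{j-2r}$, and one with $j>r$ contributes at most $nD^{-j}$. The total is at most $nD^{-r}(\frac1k+\frac2{D-1})$, and it remains to take $D$ large. \qed

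\section{General Monotone Utilities}
Throughout this section $0<\eps\le1/2$, and $\Gamma$ is given by \eqref{eq:Gamma}.

\subsection{Approximation Algorithm for Many States}

\begin{theorem}\label{thm:alg}
For every constant $\delta\in(0,1)$ there is a randomized algorithm, running in time polynomial in $n$ and $m$, with the following guarantee for all sufficiently large $n$. Given $\eps$ and a $(1-\eps)$-oracle for a monotone utility, with probability at least $1-1/n$ it finds a policy with revenue at least
\[
\frac{1-\delta}{1+\delta\Gamma}\,\OPT .
\]
\end{theorem}

\noindent\emph{Proof outline.} Multiplicative weights replace the $n$ constraints of Lemma~\ref{lem:split} by a single budget, which a dynamic program divides among the states. It remains to maximize one inexact concave function under one budget. Lemma~\ref{lem:add} does this for additive errors and is the main step. Lemma~\ref{lem:rel} passes to relative errors.

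\subsubsection{Proof of Theorem~\ref{thm:alg}}
We may assume that $\delta\le1/4$. The constants in $O_\delta(\cdot)$ depend only on $\delta$. Let $1\le L\le n$ be a parameter, which will be a large multiple of $\ln n$.

We first state the single-budget problem. Let $g:\R^n_+\to\R_+$ be concave and nondecreasing, let $p$ be a probability vector with all $p_i\ge\delta/n$, let $B=1/\delta$, and let $M\ge1$. Define
\[
P=\{y\in[0,M]^n:\ip py\le B\},\qquad P'=\{z\in[0,M+3]^n:\ip pz\le B+4\},\qquad g^*=\max_Pg .
\]
Put $R=C_\delta\min\{\sqrt{nM/L},\,n/L\}$, where $C_\delta\ge1$ is a sufficiently large constant that does not depend on $L$.

\begin{lemma}\label{lem:add}
Suppose we are given $U\ge g^*$, $\Delta>0$, and query access to a function $g^\circ\ge0$ with $g-\Delta\le g^\circ\le g$. There is an algorithm, with running time polynomial in $n,M,U/\Delta$ and $e^L$, that queries only points of $P'$ and with probability at least $1/2$ queries a point $z$ with $g^\circ(z)\ge g^*-R\Delta$.
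\end{lemma}
The proof is in Section~\ref{sec:add}.

\begin{lemma}\label{lem:rel}
Let $\eps\ge n^{-2}$, and suppose we can query $\tilde g$, where $(1-\eps)g\le\tilde g\le g$. In time polynomial in $n,M$ and $e^L$ we can find, with probability at least $1/2$, a point $z\in P'$ with
\[
\tilde g(z)\ge\frac{g^*}{(1+\delta)(1+2\eps R)} .
\]
\end{lemma}
\begin{proof}
Since $\one\in P\subseteq[0,M]^n$, we have $g(\one)\le g^*\le Mg(\one)$. So $U:=2M\tilde g(\one)$ satisfies $U/(2M)\le g^*\le U$. Assume $U>0$, as otherwise there is nothing to prove. Let $H^*=g^*/(1+2\eps R)$. We try all values $H=U(1+\delta)^{-j}$, $j\ge0$, down to $U/(4M(1+R))$. One of them lies in $[H^*/(1+\delta),H^*]$.

For each $H$ we run the algorithm of Lemma~\ref{lem:add} with $\Delta=2\eps H$, answering its queries by $\tilde g$, and we stop it as soon as an answer is at least $H$. The ratio $U/\Delta$ is polynomially bounded. We return the best point seen.

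For the analysis, let $g^\circ=\tilde g$ where $\tilde g<H$, and $g^\circ=g$ elsewhere. Where $\tilde g<H$ we have $g-\tilde g\le\eps\tilde g/(1-\eps)\le\Delta$, so $g^\circ$ meets the assumption of Lemma~\ref{lem:add}. Also, $g^\circ\ge H$ exactly where $\tilde g\ge H$. Until it is stopped, our run coincides with the run on $g^\circ$. If $H\le H^*$, then with probability at least $1/2$ the latter queries a point with $g^\circ\ge g^*-2\eps RH\ge H$. In that case our run finds a point with $\tilde g\ge H$.
\end{proof}

We now prove the theorem. If $\eps<n^{-2}$, replace it by $n^{-2}$. The new $\Gamma$ is at most $1/n$, so the loss is absorbed in $\delta$. The oracle, together with value queries, evaluates a function $\tilde g_\omega$ with $(1-\eps)g_\omega\le\tilde g_\omega\le g_\omega$. By repeating each use of Lemma~\ref{lem:rel} $O(\log(nm))$ times, we may assume that all uses succeed. Let $(z^*_\omega)$ be optimal in Lemma~\ref{lem:split}.

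\emph{One round.} Given a probability vector $q$, let $p=(1-\delta)q+(\delta/n)\one$. Consider each state $\omega$ and each positive multiple $w\le1+\delta$ of $\delta/m$. Apply Lemma~\ref{lem:rel} to $g(y)=g_\omega(\delta wy)$ with $M=1/(\delta w)\in[1,m/\delta^2]$. After rescaling, we obtain $z_{\omega,w}\in[0,2]^n$ with $\ip p{z_{\omega,w}}\le(1+4\delta)w$ and
\[
\tilde g_\omega(z_{\omega,w})\ge\alpha\max\{g_\omega(z):z\in[0,1]^n,\ \ip pz\le w\},\qquad
\alpha:=\frac1{(1+\delta)(1+2\eps\bar R)} .
\]
Here $\bar R:=(C_\delta/\delta)\min\{\sqrt{nm/L},n/L\}\ge1$ bounds all the values of $R$ that occur.

By dynamic programming, choose budgets $w_\omega$ with sum at most $1+\delta$ that maximize $\sum_\omega\tilde g_\omega(z_{\omega,w_\omega})$. One admissible choice rounds each $\ip p{z^*_\omega}$ up to a positive multiple of $\delta/m$. Hence the chosen vectors $z_\omega$ satisfy $\sum_\omega g_\omega(z_\omega)\ge\alpha\,\OPT$. Their load $l=\sum_\omega z_\omega$ lies in $[0,2m]^n$, and
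\[
\ip ql\le\frac{(1+4\delta)(1+\delta)}{1-\delta}=1+O(\delta).
\]

\emph{Averaging.} Run $T=\lceil 2m\delta^{-2}\ln n\rceil$ rounds. In round $t$ take $q_i$ proportional to $\exp(\nu\sum_{s<t}l^s_i)$, where $\nu=\delta/(2m)$ and $l^s$ is the load of round $s$. Since $e^x\le1+(1+\delta)x$ on $[0,\delta]$, each round multiplies the sum of these weights by at most $\exp(\nu(1+O(\delta)))$. So every coordinate of the average load is at most $1+O(\delta)+\ln n/(\nu T)=1+O(\delta)$.

By concavity, the average of the $T$ allocations has value at least $\alpha\,\OPT$. Dividing it by $1+O(\delta)$ makes it feasible and loses at most that factor. Lemma~\ref{lem:split} converts it to a policy and loses a further factor $1-\eps\ge1/(1+2\eps)$. Since $(1+2\eps)(1+2\eps\bar R)\le1+6\eps\bar R$, the revenue is at least
\[
\frac{1-O(\delta)}{1+6\eps\bar R}\,\OPT .
\]
Finally take $L=c\ln n$ with $c=(6C_\delta/\delta^2)^2$. Then $6\eps\bar R\le 6C_\delta\Gamma/(\delta\sqrt c)=\delta\Gamma$, and $e^L=n^c$. Rescaling $\delta$ by a constant completes the proof. \qed

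\subsubsection{Proof of Lemma~\ref{lem:add}}\label{sec:add}
We need a sampler of the type given in~\cite{AK,BLNR}. We include a proof of the version that we use.

\begin{lemma}\label{lem:sample}
Let $Q\subset\R^n$ be an axis-parallel cube of side $s\ge1$. Let $F$ be concave on $Q$ and $\Lambda$-Lipschitz in $\ell_\infty$, where $\Lambda\ge1$. Let $F^\circ$ be measurable with $F-L\le F^\circ\le F$. Using evaluations of $F^\circ$, we can sample the density $\pi\propto e^{F^\circ}$ on $Q$, within total variation $\zeta$, in time polynomial in $n,s,\Lambda,e^L$ and $\log(1/\zeta)$.
\end{lemma}
\begin{proof}
We use two results from~\cite{LS}.
\begin{itemize}
\item[(i)] Partition a convex body of diameter $D$ into measurable sets $S_1,S_2,S_3$, with $S_1$ and $S_2$ at distance at least $t$. Every log-concave measure $\mu$ on the body satisfies $\mu(S_3)\ge(2t/D)\min\{\mu(S_1),\mu(S_2)\}$.
\item[(ii)] Start a lazy reversible chain of conductance $\Phi$ from a density that is at most $W$ times the stationary one. After $j$ steps it is within total variation $\sqrt W(1-\Phi^2/2)^j$ of stationarity.
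\end{itemize}
Let $r=1/\Lambda$. Run the lazy Metropolis chain whose proposal adds a uniform vector of $[-r,r]^n$ and reflects the result at the faces of $Q$. The proposal is symmetric and is accepted with probability at least $e^{-L-1}$. From two points at Euclidean distance at most $r/\sqrt n$, the proposals differ by at most $1/2$ in total variation. Hence the two one-step distributions share mass at least $\kappa=e^{-L-1}/4$.

Given a cut $(S,Q\setminus S)$, let $S_1$ and $S_2$ be the points on its two sides that cross it with probability less than $\kappa/2$, and let $S_3$ be the rest. Then $S_1$ and $S_2$ are at distance at least $r/\sqrt n$. Applying (i) to $e^F$ gives
\[
\pi(S_3)\ge e^{-L}\frac{2r}{sn}\min\{\pi(S_1),\pi(S_2)\}.
\]
If $S_1$ or $S_2$ has less than half the mass of its side, then $S_3$ contains the other half. In all cases $\pi(S_3)\ge e^{-L}\frac r{2sn}\min\{\pi(S),1-\pi(S)\}$. By reversibility, the flow across the cut is at least $\kappa\pi(S_3)/4$. So $\Phi=\Omega(e^{-2L}/(\Lambda sn))$. The uniform start has $W\le e^{\Lambda s+L}$, and (ii) finishes the proof.
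\end{proof}

\paragraph{Reduction to a cube.} Let $\beta=L/\Delta$, $A=\max\{\beta U,n\}$ and $Q=[1,M+3]^n$. On $Q$ define
\[
J(z)=A(B+4-\ip pz),\qquad F=\min\{\beta g,J\},\qquad F^\circ=\min\{\beta g^\circ,J\}.
\]
Then $F$ is concave and $F-L\le F^\circ\le F$. Outside $P'$ we have $F^\circ=J<0$, so evaluating $F^\circ$ requires queries only in $P'$.

If $z,z'\in Q$ are at $\ell_\infty$ distance $r$, then $z'\le(1+r)z$. Hence $g(z')-g(z)\le rg(z)\le r(M+3)g(\one)\le r(M+3)U$. So $F$ is $(M+3)A$-Lipschitz.

Let $y$ maximize $g$ on $P$, and put $b=y+2\cdot\one$. The cube $b+[-1,1]^n$ lies in $Q$. On it we have $g\ge g^*$ and $J\ge A\ge\beta g^*$, so
\begin{equation}\label{eq:good}
F\ge\beta g^*\quad\text{on }b+[-1,1]^n .
\end{equation}
It suffices to find $z\in Q$ with $F^\circ(z)\ge\beta g^*-RL$. Indeed, if the right side is positive, then $z\in P'$ and $g^\circ(z)\ge g^*-R\Delta$. If it is not, a query at $\one$ proves the lemma. Let
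\[
h:=\sqrt{LM/n},\qquad\text{so that}\qquad RL=C_\delta\min\{nh,\,n\}\quad\text{and}\quad nh=LM/h .
\]

\paragraph{The case $h\ge1/8$.} Sample $z$ from the density proportional to $e^{F^\circ}$. Let $z^*$ maximize $F$, with value $F^*\ge\beta g^*$. By concavity and a change of variables,
\[
\int_Qe^{(F(z)-F^*)/2}\,dz\le\int_Qe^{F((z+z^*)/2)-F^*}\,dz\le2^n\int_Qe^{F(z)-F^*}\,dz .
\]
Thus the sample has $F(z)\le F^*-t$ with probability at most $e^L2^ne^{-t/2}$. Take $t=2(n+L+2)$. With probability at least $1-e^{-2}$ we get $F^\circ(z)\ge\beta g^*-t-L\ge\beta g^*-9n$. This suffices when $C_\delta\ge72$.

\paragraph{The kernel.} From now on $h<1/8$. Note that $h\ge n^{-1/2}$ and $nh\ge L$. Let $\varphi$ be the even, convex, continuously differentiable function with $\varphi'(x)=4x/(1-x^2)$ for $|x|\le1-h$ that is affine on each side of this interval. Choose its additive constant so that $\rho=e^{-\varphi}$ is a probability density. Then $\rho(x)=c_0(1-x^2)^2$ for $|x|\le1-h$. By convexity $\rho(x)\ge c_0(1-x^2)^2$ on all of $[-1,1]$, so $c_0\le1$. Also $|\varphi'|\le2/h$. Write $d(x)=\max\{1-|x|,h\}$. We need three facts:
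\begin{align}
\varphi(x+u)-\varphi(x)&\le\varphi'(x)u+8u^2/d(x)^2&&\text{for all $x$ and }|u|\le h/2,\label{eq:k1}\\
\rho(x-\tfrac12)/\rho(x)&\ge1/(8d(x)^2)&&\text{for }x\ge0,\label{eq:k2}\\
\textstyle\int_{-1}^1\rho&\ge e^{-h}.\label{eq:k3}
\end{align}
For \eqref{eq:k1}, note that $\varphi''(x)=2/(1-x)^2+2/(1+x)^2$ for $|x|<1-h$, and $\varphi''=0$ for $|x|>1-h$. So $\varphi''\le4/d^2$. Moreover $d\ge d(x)/2$ between $x$ and $x+u$.

For \eqref{eq:k2} with $x\le1-h$, we have $\rho(x-\frac12)\ge9c_0/16$ and $\rho(x)\le4c_0d(x)^2$. For larger $x$, the left side is nondecreasing by convexity of $\varphi$, and the right side is constant.

For \eqref{eq:k3}, each tail beyond $1-h$ has mass $\rho(1-h)/\varphi'(1-h)\le4h^3$, and $1-8h^3\ge e^{-h}$.

\paragraph{The local search.} For $a\in\R^n$ define
\[
Z^\circ(a)=\int_Qe^{F^\circ(z)}\prod_i\rho(z_i-a_i)\,dz ,
\]
and define $Z(a)$ in the same way with $F$. Then $Z^\circ\le Z\le e^LZ^\circ$. Let $\pi_a$ be the probability measure on $Q$ with density proportional to the integrand of $Z^\circ(a)$. Lemma~\ref{lem:sample} lets us sample from $\pi_a$. Below, expectations are over $z\sim\pi_a$, and $\xi=z-a$. For every $u\in\R^n$,
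\begin{equation}\label{eq:ratio}
\frac{Z^\circ(a-u)}{Z^\circ(a)}=\E\prod_i\frac{\rho(\xi_i+u_i)}{\rho(\xi_i)} .
\end{equation}
Suppose that $\E\,d(\xi_i)^{-2}\le32$ for all $i$, and that $\|u\|_\infty\le h/2$. Then Jensen's inequality and \eqref{eq:k1} give
\begin{equation}\label{eq:jensen}
\ln Z^\circ(a-u)-\ln Z^\circ(a)\ge-\sum_i\big(u_i\,\E\varphi'(\xi_i)+256u_i^2\big).
\end{equation}

The search starts at $a=2\cdot\one$. At each step we estimate, for every $i$ and within $h/2$, the three quantities
\[
\E\big[d(\xi_i)^{-2};\,\xi_i\ge0\big],\qquad\E\big[d(\xi_i)^{-2};\,\xi_i<0\big],\qquad\E\varphi'(\xi_i).
\]
The variables are bounded by $1/h^2\le n$, so polynomially many samples make all estimates in the run correct with probability at least $0.9$. We then apply the first rule that fits.
\begin{enumerate}
\item If an estimate of the first kind exceeds $15$, increase that $a_i$ by $1/2$. If one of the second kind does, decrease that $a_i$ by $1/2$. By \eqref{eq:ratio}, \eqref{eq:k2} and symmetry, $Z^\circ$ grows by a factor of at least $14/8$.
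\item Otherwise $\E\,d(\xi_i)^{-2}\le32$ for all $i$. If an estimate of the third kind exceeds $3h/2$ in absolute value, move that $a_i$ by $h/512$ in the direction of its sign. By \eqref{eq:jensen}, $\ln Z^\circ$ grows by at least $h^2/512-h^2/1024=h^2/1024$.
\item Otherwise stop, and output a sample from $\pi_a$.
\end{enumerate}
Since $F^\circ\ge0$ on $[1,3]^n$, fact \eqref{eq:k3} shows that $\ln Z^\circ\ge-n$ at the start. At all times $\ln Z^\circ\le A(B+4)$. So the search stops after polynomially many steps. The final point $a$ satisfies
\begin{equation}\label{eq:stable}
\ln Z^\circ(a)\ge-n,\qquad\E\,d(\xi_i)^{-2}\le32,\qquad|\E\varphi'(\xi_i)|\le2h\qquad\text{for all }i.
\end{equation}

\paragraph{Locating the final point.} By \eqref{eq:stable}, $\Pr[|\xi_i|>1]\le32h^2\le1/2$. Since $1\le z_i\le M+3$, it follows that $0\le a_i\le M+4$ and $a_i\le1+2\,\E z_i$. Next, since $\rho$ is a probability density,
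\begin{equation}\label{eq:gibbs}
\E\,e^{-F^\circ(z)}\le1/Z^\circ(a).
\end{equation}
By Jensen's inequality, $J(\E z)\ge\E F^\circ(z)\ge\ln Z^\circ(a)\ge-A$. This says that $\ip p{\E z}\le B+5$. As $p_i\ge\delta/n$, we get $\|a\|_1=O_\delta(n)$. Likewise $\|y\|_1\le Bn/\delta$. Therefore $v:=b-a$ satisfies
\[
\|v\|_\infty\le M+4,\qquad\|v\|_1=O_\delta(n).
\]

\paragraph{Comparison with the optimum.} Let $\tau=h/(2(M+4))$, and apply \eqref{eq:jensen} with $u=\tau v$. This is a step away from $b$. Using \eqref{eq:stable} and $|u_i|\le h/2$, we obtain
\[
\ln Z^\circ(a)-\ln Z^\circ(a-\tau v)\le130\,h\tau\|v\|_1 .
\]
Pr\'ekopa's theorem~\cite{Pr} states that a marginal of a log-concave function is log-concave. The integrand of $Z$, extended by zero for $z\notin Q$, is jointly log-concave in $(z,a)$. So $\ln Z$ is concave. The point $a$ lies on the segment from $a-\tau v$ to $b=a+v$, and hence
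\begin{align*}
\ln Z(b)&\le\ln Z(a)+\frac{\ln Z(a)-\ln Z(a-\tau v)}{\tau}\\
&\le\ln Z^\circ(a)+L+\frac L\tau+130\,h\|v\|_1\ \le\ \ln Z^\circ(a)+O_\delta(nh).
\end{align*}
The last step uses $L/\tau\le10LM/h=10nh$. On the other hand, \eqref{eq:good} and \eqref{eq:k3} give $\ln Z(b)\ge\beta g^*-nh$. Thus $\ln Z^\circ(a)\ge\beta g^*-O_\delta(nh)$.

By \eqref{eq:gibbs} and Markov's inequality, a sample from $\pi_a$ has $F^\circ(z)\ge\ln Z^\circ(a)-2$ with probability at least $1-e^{-2}$. Such a sample satisfies $F^\circ(z)\ge\beta g^*-RL$ when $C_\delta$ is large enough. Allowing for the estimation and sampling errors, the success probability is at least $1/2$. \qed

\subsection{Hardness of Going Beyond Two States}
Call a monotone utility $V$ \emph{$\eps$-supermodular} if $G\le V\le(1+\eps)G$ for some nonnegative monotone supermodular $G$. For such a $G$, the closure $G^+(a)$ is attained by the random set $\{i:a_i>\theta\}$, where $\theta$ is uniform in $[0,1]$~\cite{Lo,AB}. The same distribution has $V$-value at least $G^+(a)\ge V^+(a)/(1+\eps)$. So $\eps$-supermodular utilities have a $(1-\eps)$-oracle that makes no queries, and by Lemma~\ref{lem:split} their two-state problem has a $(1-\eps)$-approximation. Since this oracle reveals nothing about $V$, the following bound also holds for algorithms that use it.

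\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that the following holds for every $c\ge1$, all $n\ge n_0(c)$, all $m\ge3$ and all $\eps\in(0,1/2]$. For every randomized algorithm that makes at most $n^c$ value queries, there is an $m$-state instance with an $\eps$-supermodular utility on which its expected revenue is at most
\[
\Big(\frac1{m-1}+\frac{Cc}\Gamma\Big)\OPT .
\]
\end{theorem}

\begin{proof}
We describe the construction for general integers $k,t$ with $k(t+1)\le n$ and $k\le m-1$, and a general $\gamma\in(0,1/4]$. Put $\eta=\eps/(16\gamma)$.

\emph{The utility.} Let $N$ be a set of $kt$ agents, and let $\psi(x)=\max\{2x-1,0\}$. For $S,T\subseteq N$ with $|T|=t$, write $s=|S|/|N|$ and $x=|S\cap T|/t$. Define
\begin{gather*}
G_T(S)=s+\eta\psi(x),\qquad W_0(S)=(1+\eps/2)s+\eta\psi(s),\\
W_T(S)=\operatorname{median}\{G_T(S),\ W_0(S),\ G_T(S)+\eps s\}.
\end{gather*}
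The functions $G_T$ and $W_0$ are monotone and supermodular, because $\psi$ is nondecreasing and convex. A median of monotone functions is monotone, and $G_T\le W_T\le(1+\eps)G_T$. Also
\begin{equation}\label{eq:values}
W_T(T)\ge\eta,\qquad W_T\le2+\eta,\qquad W_0(S)\le(\tfrac54+\eta)s .
\end{equation}
Call $S$ \emph{balanced for $T$} if $|x-s|\le\gamma$. We claim that then $W_T(S)=W_0(S)$. It suffices to check that $\eta|\psi(x)-\psi(s)|\le\eps s/2$. If $s\le1/4$, then $x\le1/2$ and the left side is zero. If $s>1/4$, the left side is at most $2\eta\gamma=\eps/8\le\eps s/2$.

Add $k$ further agents $f_1,\dots,f_k$, called \emph{flags}. Any remaining agents have zero gains and do not affect the utility. For a partition $\mathcal T=(T_1,\dots,T_k)$ of $N$ into sets of size $t$, let
\[
V_{\mathcal T}(S)=\sum_{j:\,f_j\in S}W_{T_j}(S\cap N),\qquad V_0(S)=\sum_{j:\,f_j\in S}W_0(S\cap N).
\]
Multiplying a nonnegative monotone supermodular function by the indicator of a new agent preserves these properties, since all marginal values remain nondecreasing. So $V_0$ is supermodular. Replacing each $W_{T_j}$ by $G_{T_j}$ shows that $V_{\mathcal T}$ is $\eps$-supermodular.

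\emph{The agents.} There are $k+1$ equally likely states $\omega_0,\dots,\omega_k$. If $m>k+1$, split $\omega_0$ into identical copies. An agent of $N$ has gain $1$ in $\omega_0$ and $-1$ in the other states. Flag $f_j$ has gain $0$ in $\omega_j$ and $-1$ in the other states.

Recommending $N$ in $\omega_0$ and $T_j\cup\{f_j\}$ in $\omega_j$ satisfies \eqref{eq:obey}. By \eqref{eq:values}, the optimum for $V_{\mathcal T}$ is at least $k\eta/(k+1)$.

Now consider any policy, and let $S_j$ be the random set of adopters from $N$ in state $\omega_j$. By \eqref{eq:obey}, flag $f_j$ adopts only in $\omega_j$, and $\sum_{j\ge1}\Pr[i\in S_j]\le1$ for each $i\in N$. So the revenue under $V_{\mathcal T}$ is at most $\frac1{k+1}\sum_{j\ge1}\E W_{T_j}(S_j)$, and the same holds for $V_0$ with $W_0$. By \eqref{eq:values},
\begin{equation}\label{eq:blind}
\sum_{j\ge1}\E W_0(S_j)\le\tfrac54+\eta .
\end{equation}

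\emph{Hiding the partition.} Set
\[
L=(c+2)\ln n,\qquad k=\min\Big\{m-1,\Big\lfloor\frac n{64L}\Big\rfloor\Big\},\qquad t=\Big\lfloor\frac nk\Big\rfloor-1,\qquad\gamma=\sqrt{\frac L{2t}} .
\]
Then $t\ge n/(2k)\ge32L$, so $\gamma\le1/8$. Choose $\mathcal T$ uniformly at random. By Hoeffding's inequality for sampling without replacement~\cite{Ho}, a fixed subset of $N$ is unbalanced for $T_j$ with probability at most $2e^{-2\gamma^2t}=2e^{-L}$.

Fix the random bits of the algorithm and run it on $V_0$. Its queries and its output do not depend on $\mathcal T$. Except with probability $2kn^ce^{-L}\le2/n$, every query meets $N$ in a set that is balanced for all the $T_j$. In that case the run on $V_{\mathcal T}$ is the same. For the policy produced on $V_0$, inequalities \eqref{eq:values} and \eqref{eq:blind} bound the expectation of $\sum_jW_{T_j}(S_j)$, over both $\mathcal T$ and the signals, by $\frac54+\eta+2ke^{-L}(2+\eta)$. Hence the expected ratio of revenue to optimum is at most
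\[
\frac2n+\frac{\frac54+\eta+2ke^{-L}(2+\eta)}{k\eta}\ \le\ \frac1k+\frac2{k\eta}+\frac4n .
\]
The bound survives averaging over the random bits, so it holds for some fixed $\mathcal T$.

Finally, $k\eta=\frac{\eps k}{16}\sqrt{2t/L}\ge\frac\eps{16}\sqrt{nk/L}$, and $\Gamma\le n/\ln n$. If $k=m-1$, then $k\ge m/2$ and $k\eta=\Omega(\Gamma/\sqrt c)$. Otherwise $k\ge n/(128L)$, so both $k$ and $k\eta$ are $\Omega(\Gamma/c)$. In either case the ratio is at most $1/(m-1)+O(c/\Gamma)$.
\end{proof}

The separation between two and three states does not depend on the utility being a black box.

\begin{theorem}\label{thm:np}
There is a constant $\kappa>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, for no constant $\delta>0$ can the optimal revenue be approximated within a factor $1/2+\delta$ in polynomial time on three-state instances whose utility is $n^{-\kappa}$-supermodular and is given by a circuit.
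\end{theorem}

\begin{proof}
We use two known results. First, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm distinguishes formulas with exactly one satisfying assignment from unsatisfiable ones~\cite{VV}. Second, for all $r$ and $\gamma$ there is a code $\mathcal C:\{0,1\}^r\to\{0,1\}^t$ with $t=\mathrm{poly}(r,1/\gamma)$ that can be encoded and list decoded in time $\mathrm{poly}(r,1/\gamma)$~\cite{GS}. The decoder lists all messages whose codewords agree with a given word in at least $(1/2+\gamma)t$ positions.

Take a formula in $r\ge32$ variables. Use the construction above with $k=2$, $\gamma=r^{-2}$ and $\eps=16/r$, so that $\eta=r$. Let $N=[t]\times\{0,1\}$ and $n=2t+2$. Since $n$ is polynomial in $r$, we have $\eps\le n^{-\kappa}$ for an absolute constant $\kappa>0$. An assignment $w$ defines the partition $\mathcal T(w)$ with $T_1=\{(q,\mathcal C(w)_q):q\in[t]\}$ and $T_2=N\setminus T_1$.

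Given $S\subseteq N$, form two words $y^0,y^1$. If $S$ contains exactly one of $(q,0)$ and $(q,1)$, both words have the corresponding bit at position $q$. At all other positions $y^0$ has $0$ and $y^1$ has $1$. Let $x_j=|S\cap T_j|/t$, so that $x_1+x_2=2s$. The average fraction of positions in which the two words agree with $\mathcal C(w)$ is $\frac12+\frac{x_1-x_2}2=\frac12+x_1-s$. So if $S$ is unbalanced for $T_1$, or equivalently for $T_2$, then decoding $y^0$, $y^1$ and their complements lists $w$.

On input $S$, our circuit decodes the four words obtained from $S\cap N$. If it finds a satisfying assignment $w$, it outputs $V_{\mathcal T(w)}(S)$. Otherwise it outputs $V_0(S)$. For an unsatisfiable formula the circuit computes $V_0$, and the optimum is at most $(r+2)/3$ by \eqref{eq:blind}. For a formula with the unique satisfying assignment $w$, it computes $V_{\mathcal T(w)}$, because this function equals $V_0$ on balanced sets. The optimum is then at least $2r/3$. The ratio of these two bounds is $1/2+1/r$, so a $(1/2+\delta)$-approximation distinguishes the two cases once $r>1/\delta$.
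\end{proof}

\end{document}
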